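\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Res}{\ensuremath{\mathsf{Res}}\xspace}
\newcommand{\tRes}[1]{\ensuremath{\mathsf{Res}^{*}(#1)}\xspace}
\newcommand{\cj}[1]{\langle #1\rangle}

\begin{document}
\centerline{\bf \Large The cost of making narrow \Res refutations tree-like}
\centerline{(tight worst-case bounds for constant width, with DNF lines and in Frege systems)}
\bigskip
\noindent Claude. Autonomous unpublished manuscript
\bigskip

In this note we determine how many symbols it takes, in the worst case, to replace a \Res refutation of constant width and length $S$ by a tree-like refutation. Lauria~\cite{lau} does it with $O(S)$ DNF lines which contain $O(S^2)$ terms in total, and he remarks that his construction can really use that many. Could another construction do better, perhaps with larger terms or with more general lines?

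Larger terms do not help: tree-like DNF resolution can require $\Omega(S^2)$ terms, even if their size is unrestricted. More general lines do help, and $O(S\log^2S)$ symbols suffice in a Frege system with modus ponens. We show that both logarithms are necessary, in every Frege system and with no restriction on the lines. Hence tree-like Frege does not linearly simulate dag-like Frege as a system for refuting sets of clauses. The formulas for this second bound are found by counting and are not explicit.

\section*{References}

Trading a dag for a tree with deeper lines goes back to Kraj\'{\i}\v{c}ek~\cite{kra}; see~\cite{egm} for $\Res(k)$. Bonet and Buss~\cite{bb} make a Frege proof of $t$ lines tree-like with $O(t\log t)$ lines. Je\v{r}\'abek~\cite[Appendix~B]{jer}, working in implicational logic, also optimizes the number of symbols and obtains an overhead of order $\log^2t$. Our upper bound (Lemma~\ref{lmm:upper}) is an instance of their method and is not new. The contribution of this note is the lower bounds. We know of no earlier superlinear separation of tree-like from dag-like Frege. The superpolynomial bounds for tree-like systems in~\cite{degr}, which also use counting, restrict the size of the lines.

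The closest result to our first bound is the quadratic lower bound on the cumulative clause space of \Res by Alwen, de Rezende, Nordstr\"om and Vinyals~\cite{adnv}. From that line of work we take the use of grates and of regularly spaced checkpoints. Cumulative space charges for every stored clause at every step, whereas a side branch of a tree pays only for the terms it uses, so a new argument is needed. Ben-Sasson~\cite{bs} shows that short tree-like \Res refutations of pebbling formulas contain a wide line, but bounds obtained from the pebbling price in this way lose logarithmic factors. Parity substitution followed by a random restriction also appears in~\cite{bs}.

The Frege bound uses the active subformulas of an inference~\cite{buss} and the unification of proof skeletons~\cite{kp}. Its encoding argument is modelled on lower bounds for moving data in external and hierarchical memory~\cite{av,acs} and for oblivious RAM~\cite{go}.

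\section*{Preliminaries}

Logarithms are in base two. The \emph{length} of a \Res (resolution) refutation is its number of clauses, and its \emph{width} is the size of its largest clause. A tree-like refutation is a tree rooted at its last line. Equal formulas at different nodes count as different lines.

\textbf{$\tRes{\infty}$}: refutations are tree-like and lines are DNFs, that is, sets of terms. A leaf is a clause of the refuted CNF or an axiom $T\vee\neg l_1\vee\dots\vee\neg l_s$, where $T=l_1\wedge\dots\wedge l_s$. The binary rules are
$$
\frac{A\vee T\qquad B\vee\neg l_1\vee\dots\vee\neg l_s}{A\vee B}
\qquad\qquad
\frac{A\vee T\qquad B\vee T'}{A\vee B\vee(T\wedge T')}\;,
$$
and every sound inference with one premise is allowed too. The system contains the system $\tRes{l}$ of~\cite{lau} for every $l$. The \emph{number of terms} of a refutation is summed over its lines. In both binary rules we call $T$ the \emph{pivot}. An assignment that falsifies the conclusion falsifies the left premise if it makes the pivot false, and the right premise otherwise.

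\textbf{Frege systems}: there are finitely many connectives, among them $\neg,\vee,\bot$, and a finite, sound and implicationally complete set of rule schemes. Axioms are rules with no premises. A refutation of a CNF derives $\bot$ from its clauses, each bracketed in a fixed way. Every occurrence of a variable or connective counts as one \emph{symbol}. A tree-like refutation may use an initial clause any number of times.

\section*{Main statements}

\begin{theorem}\label{thm:dnf}
There is a constant $k$ such that, for infinitely many $S$, some $k$-CNF has a \Res refutation of width at most $k$ and length $S$, while all its $\tRes{\infty}$ refutations have $\Omega(S^2)$ terms.
\end{theorem}

This matches the $O(S^2)$ terms that~\cite{lau} achieves in $\tRes{k}$.

\begin{theorem}\label{thm:frege}
Fix a Frege system.
\begin{enumerate}
\item For infinitely many $S$, some Horn $3$-CNF has a \Res refutation of width $3$ and length $S$, while all its tree-like Frege refutations have $\Omega(S\log S)$ lines and $\Omega(S\log^2S)$ symbols.
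\item Suppose that the system has $\wedge$, $\to$ and modus ponens. Then every CNF with a \Res refutation of constant width and length $S$ has a tree-like Frege refutation with $O(S\log S)$ lines and $O(S\log^2S)$ symbols.
\end{enumerate}
\end{theorem}

The formulas of part~1 have dag-like Frege refutations with $O(S)$ symbols, since each resolution step is an instance of one of finitely many valid inferences. Constants in the asymptotic notation may depend on the Frege system and on the width.

\section*{Proof of the $\tRes{\infty}$ lower bound}

We first show that a refutation with few terms narrows the search for a falsified clause to a short list, using only two rounds of queries.

\begin{lemma}\label{lmm:rounds}
Let $F$ be a CNF without the empty clause, whose variables are grouped in pairs. Suppose that $F$ has a $\tRes{\infty}$ refutation with $M$ terms, and let $h\ge2$ be an integer. Then there are a restriction $\rho$, which sets exactly one variable of each pair, and a set $Y$ of at most $14M/h$ unset variables with the following property. Here $\alpha,\beta,\gamma$ range over total assignments extending $\rho$.
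\begin{quote}
For every $\alpha$ there is a set $X$ of fewer than $h$ unset variables such that, for every $\beta$ which agrees with $\alpha$ on $Y$, there is a list $\Lambda$ of fewer than $h$ clauses of $F$ such that every $\gamma$ which agrees with $\beta$ on $X\cup Y$ falsifies a clause in $\Lambda$.
\end{quote}
\end{lemma}

\begin{proof}
Let $\rho$ set a random variable of each pair to a random value, independently for different pairs. For a term $T$, let $V(T)$ be empty if $\rho$ falsifies a literal of $T$, and otherwise let it be the set of unset variables of $T$. Under extensions of $\rho$ the value of $T$ depends only on $V(T)$. If $T$ meets $t$ pairs, then $\mathbb{E}\,|V(T)|^2\le t^2(3/4)^t\le7$. Hence, for all terms $T$ and $T'$,
\begin{equation}\label{eq:moment}
\mathbb{E}\,|V(T)|\le7\qquad\text{and}\qquad\mathbb{E}\big[\,|V(T)|\cdot|V(T')|\,\big]\le7 .
\end{equation}
If a line $D$ is derived by a binary rule with pivot $T$, put $V_D=V(T)$. For other lines put $V_D=\emptyset$.

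\medskip
\textbf{The set $Y$.} A line is \emph{heavy} if its subproof has at least $h$ leaves. It is a \emph{fork} if it has two heavy premises. There are at most $M$ leaves, so at most $M/h$ heavy lines have no heavy premise, and so there are at most $M/h$ forks.

Let $\delta$ be $0$ at the root, and let $\delta(E)=\delta(D)+|V_D|$ when $E$ is a premise of $D$. Choose a residue $\theta$ modulo $h$ uniformly at random. Call such a premise $E$ a \emph{checkpoint} if the interval $(\delta(D),\delta(E)]$ contains an integer congruent to $\theta$. Given $\rho$, this has probability at most $|V_D|/h$. The root also counts as a checkpoint.

Let $Y$ be the union of the sets $V_D$ for all forks $D$ and of the sets $V(T)$ for all terms $T$ of checkpoints. By~\eqref{eq:moment} each of the two contributions has expected size at most $7M/h$. Fix $\rho$ and $\theta$ with $|Y|\le14M/h$.

\medskip
\textbf{The set $X$.} Given $\alpha$, choose a checkpoint $D_0$ which $\alpha$ falsifies and whose subproof contains no other checkpoint that $\alpha$ falsifies. One exists because the root is false. Every assignment which agrees with $\alpha$ on $Y$ falsifies exactly the same checkpoints as $\alpha$. The \emph{descent} of such an assignment starts at $D_0$ and repeatedly moves to a false premise, chosen by the value of the pivot when there are two premises. It ends at a falsified clause of $F$, and it meets no checkpoint after $D_0$.

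Let $Q$ be the set of heavy lines which lie on at least one descent, and let $X=\bigcup_{D\in Q}V_D$. All descents that reach a fork leave it in the same direction. Thus $Q$ is either empty, in which case so is $X$, or a path $D_0,\dots,D_j$. In the second case $D_j$ is not a leaf, so some descent continues to a premise $E$ of $D_j$. None of $D_1,\dots,D_j,E$ is a checkpoint, and therefore $|X|\le\delta(E)-\delta(D_0)<h$.

\medskip
\textbf{The list $\Lambda$.} Given $\beta$, take the first line on its descent which is not heavy, and let $\Lambda$ consist of the clauses of $F$ at the leaves of its subproof. If $\gamma$ agrees with $\beta$ on $X\cup Y$, then its descent reaches the same line, and so it ends in $\Lambda$.
\end{proof}

To defeat two rounds we stack two grates. Schnitger~\cite{sch} proved that there are arbitrarily large dags with $N$ vertices and $O(N)$ edges such that, for a constant $c>0$, after the deletion of any set of at most $cN$ vertices, at least $2cN^2$ ordered pairs are still joined by a directed path.

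After adjusting $N$ and $c$ we may assume that in-degrees are at most two. Indeed, the edges entering a vertex can be replaced by a binary tree, and deleting a vertex of this tree does no more harm than deleting the original vertex. Counting the joined pairs by their second vertex gives
\begin{quote}
$(*)$\quad after the deletion of at most $cN$ vertices, at least $cN$ of the remaining vertices have at least $cN$ ancestors each in the remaining graph.
\end{quote}

Take two copies $G_1,G_2$ of this dag. Give each vertex of $G_2$ at most $d=\lceil2/c^2\rceil$ additional predecessors in $G_1$, so that there is an edge between any set of at least $cN$ vertices of $G_1$ and any such set in $G_2$. This is possible, because $d$ random choices per vertex fail with probability at most $4^N(1-c)^{dcN}<1$. Finally add a binary tree whose leaves are the vertices of $G_2$, directed towards its root $r$.

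Each vertex $v$ gets a pair of variables, and we write $x_v$ for their parity. Let $F$ consist of the canonical CNF encodings of $\neg x_r$ and of the constraints
$$
A_v:\qquad\Big(\bigwedge_{u\text{ a predecessor of }v}x_u\Big)\to x_v .
$$
Each constraint has at most $k=2(d+3)$ variables, and different constraints $A_v$ share no clause. Deriving the two clauses of each $x_v$ in topological order gives a \Res refutation of width at most $k$ and length $\Theta(N)$. So the next lemma proves Theorem~\ref{thm:dnf}.

\begin{lemma}\label{lmm:grates}
Let $h=\lfloor cN/2\rfloor\ge2$. Every $\tRes{\infty}$ refutation of $F$ has more than $h^2/14$ terms.
\end{lemma}

\begin{proof}
Otherwise Lemma~\ref{lmm:rounds} gives $\rho$ and $Y$ with $|Y|\le h$. Identify each unset variable with its vertex. For a directed path $P$ ending at $r$, let $\alpha_P$ be the extension of $\rho$ in which $x_v=0$ exactly for $v\in P$. The only constraint it can violate is $A_w$, where $w$ is the first vertex of $P$.

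By $(*)$ some vertex $v$ has at least $cN$ ancestors in $G_2-Y$. Let $P_0$ be a path from $v$ to $r$, and let $X$ be the set obtained for $\alpha=\alpha_{P_0}$.

Since $|X\cup Y|\le cN$, at least $cN$ vertices have at least $cN$ ancestors in $G_1-(X\cup Y)$. One of these vertices, say $u$, has an edge to an ancestor of $v$ in $G_2-Y$. So $P_0$ extends backwards, through vertices outside $Y$, to a path $P_1$ starting at $u$. Let $\Lambda$ be the list obtained for $\beta=\alpha_{P_1}$.

As $|\Lambda|<cN$, some ancestor $w$ of $u$ in $G_1-(X\cup Y)$ has no clause of $A_w$ in $\Lambda$. Extend $P_1$ backwards, through vertices outside $X\cup Y$, to a path $P_2$ starting at $w$. Then $\gamma=\alpha_{P_2}$ agrees with $\beta$ on $X\cup Y$ and satisfies every clause in $\Lambda$, a contradiction.
\end{proof}

\section*{Proof of the tree-like Frege lower bound}

The hard formula has $n$ facts, each of which takes $n$ steps to derive, and it consults them $m=n^2$ times in a random order. For $a\in\{1,\dots,n\}^m$, let $F_a$ have the clauses
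\begin{align*}
B_{u,1}&=z_{u,1}, & B_{u,j}&=\neg z_{u,j-1}\vee z_{u,j} &&(1\le u\le n,\ 2\le j\le n),\\
C_0&=y_0, & C_i&=\neg y_{i-1}\vee\neg z_{a_i,n}\vee y_i &&(1\le i\le m),
\end{align*}
and $C_{m+1}=\neg y_m$. We call $u$ the \emph{colour} of $z_{u,j}$. Unit propagation refutes $F_a$ in width $3$ and length $S=\Theta(m)$. We will show that a small tree-like refutation yields a short description of $a$.

Fix a tree-like Frege refutation of $F_a$ with $L$ lines, and an integer $s\ge3$. Variables not in $F_a$ are not counted, and they are always evaluated as $0$. Each line is the conclusion of one \emph{inference}, where an initial clause is an inference with no premises. An inference is \emph{small} if its premises and conclusion contain at most $s$ distinct variables altogether, and \emph{large} otherwise. Initial clauses are small. Let $N_s$ be the number of large inferences.

A large inference is obtained from a rule by a substitution $\sigma$. Its \emph{parts} are the formulas $\sigma(\chi)$, where $\chi$ is a subformula of a premise or of the conclusion of the rule. A part is \emph{opened} if, in some large inference, it arises from a $\chi$ which is not a schematic variable. The immediate subformulas of an opened part are parts. A \emph{port} is a part with at most $s$ distinct variables. There are $O(N_s)$ parts in all.

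Let $\Gamma$ be the undirected graph whose nodes are the small inferences and the ports. Its edges join
\begin{enumerate}
\item[(i)] two small inferences which are adjacent in the proof tree;
\item[(ii)] a small inference and the line it shares with an adjacent large inference (that line is a port);
\item[(iii)] an opened port and each of its immediate subformulas.
\end{enumerate}
The \emph{bag} of a node is the set of its variables, and has at most $s$ elements. A \emph{local assignment} gives each node an assignment to its bag, in such a way that adjacent nodes agree on their common variables.

\begin{lemma}\label{lmm:local}
Under every local assignment, some leaf labelled by an initial clause falsifies its clause.
\end{lemma}

\begin{proof}
Give each part a truth value, by induction on its length. A port is evaluated under its own assignment. Any other opened part is evaluated by applying its main connective to the values of its immediate subformulas. The remaining parts get the value $0$. By (iii), the value of an opened port also respects its main connective. Since the rules are sound, a large inference whose premises have value $1$ therefore has a conclusion of value $1$.

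The same holds for a small inference, if we evaluate its lines under its own assignment. By (i) and (ii), a line has the same value as a conclusion and as a premise. If all initial clauses were true at their leaves, then $\bot$ would have value $1$. But $\bot$ is a port or a line of a small inference, so its value is $0$.
\end{proof}

A \emph{$u$-component} is a connected component of the subgraph of $\Gamma$ induced by the nodes whose bag has a variable of colour $u$. It is \emph{complete} if it contains a leaf for each of $B_{u,1},\dots,B_{u,n}$. Such a leaf lies in only one component, so there are at most $L/n$ complete components over all colours. A \emph{$y_i$-path} is a simple path of $\Gamma$ all of whose bags contain $y_i$.

\begin{lemma}\label{lmm:chain}
There are leaves $\lambda_0,\dots,\lambda_m$, labelled $C_0,\dots,C_m$, such that for $1\le i\le m$ the leaf $\lambda_i$ lies in a complete $a_i$-component and is joined to $\lambda_{i-1}$ by a $y_{i-1}$-path $R_i$.
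\end{lemma}

\begin{proof}
We define a local assignment. On a complete $u$-component set every $z_{u,j}$ to $1$. On any other $u$-component choose $j_0$ such that $B_{u,j_0}$ is missing, and set $z_{u,j}=1$ exactly when $j<j_0$. This satisfies all leaves labelled $B_{u,j}$, and it makes $z_{u,n}$ true only on complete $u$-components.

Call every leaf labelled $C_0$ \emph{reached}. For $1\le i\le m$, call a leaf labelled $C_i$ reached if it lies in a complete $a_i$-component and a $y_{i-1}$-path joins it to a reached leaf labelled $C_{i-1}$. Set $y_i=1$ at a node exactly when a $y_i$-path, possibly trivial, joins it to a reached leaf labelled $C_i$.

This is a local assignment, and it satisfies all leaves labelled $C_0,\dots,C_m$. By Lemma~\ref{lmm:local} it falsifies a leaf labelled $C_{m+1}$. So some leaf labelled $C_m$ is reached, and tracing the definition back gives the leaves $\lambda_i$.
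\end{proof}

The next lemma says that the refutation pays $\Omega(m\log n)$ at each of logarithmically many scales.

\begin{lemma}\label{lmm:scale}
There is a constant $\varepsilon>0$ such that the following holds for all but a $o(1)$ fraction of the sequences $a$. Every tree-like refutation of $F_a$ with $L\le n^{5/2}$ lines satisfies
$$
s\,N_s\ge\varepsilon\,m\log n\qquad\text{for all integers $s$ with }\log n\le s\le\sqrt n .
$$
\end{lemma}

\begin{proof}
Fix $a$, the refutation and $s$, and put $K=N_s+L/n+1$. We shrink $\Gamma$ to a graph of size $O(K)$, and then describe $a$ by a walk in that graph.

\medskip
\textbf{Shrinking the graph.} \emph{Mark} the ports, their neighbours, and one node of each complete component. The small inferences form a rooted forest. In each of its trees, mark also the lowest common ancestor of every two marked nodes. This at most doubles the number of marks, which is therefore $O(K)$. Now an unmarked node has no port as a neighbour, and a connected set of unmarked nodes has at most two marked neighbours.

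Let $H$ be the graph on the marked nodes in which two nodes are adjacent if $\Gamma$ has a path between them with no marked interior node. A small inference has degree $O(1)$ in $\Gamma$. By the previous paragraph, a marked one also has degree $O(1)$ in $H$. The edges of $H$ at ports are edges of $\Gamma$, and there are $O(N_s)$ of those. Thus, with degrees taken in $H$,
\begin{equation}\label{eq:degree}
\sum_{p\in H}(1+\deg p)=O(K).
\end{equation}

The \emph{trace} of a complete component is its set of marked nodes. It is nonempty and connected in $H$. Each node lies in at most $s$ traces, at most one for each colour in its bag.

For $1\le i\le m$, follow a path from $\lambda_i$ to a marked node inside its complete $a_i$-component, and let $\mu_i$ be the first marked node on this path. Either $\mu_i=\lambda_i$ or $\mu_i$ has an unmarked neighbour. So $\mu_i$ is a small inference and $\deg\mu_i=O(1)$. For $i\ge2$, walk in $\Gamma$ from $\mu_{i-1}$ back to $\lambda_{i-1}$, then along $R_i$, and then on to $\mu_i$. Dropping unmarked nodes and immediate repetitions leaves a walk $W_i$ in $H$. It visits $\mu_{i-1}$, the marked nodes of $R_i$ in order, and $\mu_i$.

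\medskip
\textbf{Describing $a$.} We write down the following data.
\begin{enumerate}
\item The number $s$, the graph $H$, the number of traces and the node $\mu_1$. This takes $O(K\log n)$ bits.
\item The traces and their colours. For each trace we give its colour and one of its nodes. We then explore it from that node, recording for each neighbour of a visited node whether it belongs to the trace. There are at most $K$ traces and each node is in at most $s$ of them, so by~\eqref{eq:degree} this takes $O(K\log n+sK)$ bits.
\item The walks $W_2,\dots,W_m$. At a node $p$ we name the next node, or the end of the walk, with $O(1+\deg p)$ bits. The endpoints cost $O(m)$ bits in total. A node lies on at most $s$ of the paths $R_i$, because lying on $R_i$ puts $y_{i-1}$ in its bag. So by~\eqref{eq:degree} the other visits cost $O(sK)$ bits.
\item For each $i$, which of the at most $s$ traces through $\mu_i$ has colour $a_i$. This takes $m\lceil\log s\rceil$ bits.
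\end{enumerate}
These data determine $a$. Since $\log n\le s\le\sqrt n$ and $sL/n\le m$, their total length is at most
$$
\tfrac12\,m\log n+b\,(m+sN_s)
$$
for a constant $b$. Take $\varepsilon=1/(8b)$. If $sN_s<\varepsilon m\log n$ and $n$ is large, this length is at most $\frac34m\log n$. Only $O(n^{3m/4})$ of the $n^m$ sequences have so short a description.
\end{proof}

\begin{lemma}\label{lmm:lines}
For all but a $o(1)$ fraction of the sequences $a$, every tree-like refutation of $F_a$ has $\Omega(m\log n)$ lines.
\end{lemma}

\begin{proof}
It suffices to describe $a$ with $O(L)$ bits, given a refutation with $L$ lines. The clauses of $F_a$ follow five patterns:
$$
z,\qquad\neg z\vee z',\qquad y,\qquad\neg y\vee\neg z\vee y',\qquad\neg y .
$$
The \emph{skeleton} of the refutation is its tree, with each node labelled only by the name of its rule or pattern. It takes $O(L)$ bits.

Give each node a copy of its rule or pattern in fresh unknowns. Require that each premise equal the conclusion at the corresponding child, and that the last conclusion be $\bot$. Our refutation solves this unification problem. So there is a most general unifier $\sigma$, which depends only on the skeleton, and our refutation is obtained by applying $\sigma$ and then some substitution $\tau$.

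The composite substitution sends each unknown of a pattern to a variable, so $\sigma$ sends it to an unknown. Reading unknowns as propositional variables, we see that $\sigma$ yields a refutation of a Horn CNF $F'$ with at most $3L$ variables. The skeleton determines $F'$, and $\tau$ maps each clause of $F'$ to a clause of $F_a$ with the same pattern.

By soundness $F'$ is unsatisfiable, so forward chaining derives the variable of one of its negative clauses. Run forward chaining in a fixed order and trace this derivation back. We obtain, from $F'$ alone, a chain of clauses which $\tau$ must map to $C_{m+1},C_m,\dots,C_0$. For $1\le i\le m$, let $\zeta_i$ be the variable in position $z$ of the clause mapped to $C_i$. Then $\tau(\zeta_i)=z_{a_i,n}$. The variable $\zeta_i$ is itself derived, through a chain of $n$ variables whose images are $z_{a_i,1},\dots,z_{a_i,n}$.

Join two variables of $F'$ if they occur together in a clause of pattern $\neg z\vee z'$. Joined variables have images of the same colour, and each $\zeta_i$ lies in a connected component with at least $n$ variables. There are at most $3L/n$ such components. Their colours take $O((L/n)\log n)$ bits, and together with the skeleton they determine $a$.
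\end{proof}

\begin{proof}[Proof of part~1 of Theorem~\ref{thm:frege}]
For large $n$ choose $a$ satisfying Lemmata~\ref{lmm:scale} and~\ref{lmm:lines}. The second of them gives the bound on lines. For the bound on symbols we may assume $L\le n^{5/2}$, since otherwise it is immediate. An inference with $t$ distinct variables is counted in $N_s$ only when $s<t$, and each line takes part in at most two inferences. So twice the number of symbols is at least
$$
\sum_{\log n\le s\le\sqrt n}N_s\;\ge\;\varepsilon\,m\log n\sum_{\log n\le s\le\sqrt n}\frac1s\;=\;\Omega(m\log^2n),
$$
which is $\Omega(S\log^2S)$.
\end{proof}

\section*{Proof of the tree-like Frege simulation}

The last lemma gives part~2 of Theorem~\ref{thm:frege}. It follows the method of~\cite{bb,jer}.

\begin{lemma}\label{lmm:upper}
Fix $w$ and a Frege system with $\wedge$, $\to$ and modus ponens. A \Res refutation of width $w$ and length $S$ can be turned into a tree-like Frege refutation with $O(S\log S)$ lines and $O(S\log^2S)$ symbols, in which each line is a Boolean combination of $O(1)$ many $w$-CNFs.
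\end{lemma}

\begin{proof}
Suppose that $\varphi_1\to(\cdots\to(\varphi_j\to\psi))$ is an instance of a fixed tautology. Then $\psi$ follows from $\varphi_1,\dots,\varphi_j$, each used once, in $O(1)$ lines whose size is linear in the size of these formulas. We call this a \emph{step}.

Let the refutation be $D_0,\dots,D_{S-1}$, with $D_{S-1}=\bot$. By repeating initial clauses we may assume that $S$ is a power of two. For a set $I$ of indices define a conjunction $\cj{I}$ as follows. Put $\cj{\emptyset}=\neg\bot$ and $\cj{\{i\}}=D_i$. For larger $I$ put $\cj{I}=\cj{I\cap U_0}\wedge\cj{I\cap U_1}$, where $U_0,U_1$ are the halves of the smallest dyadic interval containing $I$.

If $I\subseteq J\cup J'$ and $t=|J\cup J'|+1$, then
\begin{equation}\label{eq:merge}
\cj{J}\wedge\cj{J'}\to\cj{I}
\end{equation}
has a tree-like proof with $O(t)$ lines and $O(t\log S)$ symbols. For $t\le2$ it takes one step. Otherwise intersect the three sets with each half of the smallest dyadic interval containing $J\cup J'$, prove the two resulting implications recursively, and combine them in one step. The recursion has $O(t)$ calls and $O(\log S)$ levels, and each level uses $O(t)$ symbols.

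For a dyadic interval $U$, let $P(U)$ be the set of indices outside $U$ of premises of the clauses $D_i$ with $i\in U$. Then $|P(U)|\le2|U|$. We derive $\cj{P(U)}\to\cj{U}$ by recursion on $U$. A single index takes one step, which uses $D_i$ if that clause is initial. If $U$ has halves $U_0,U_1$, then $P(U_0)\subseteq P(U)$ and $P(U_1)\subseteq P(U)\cup U_0$. So the implication for $U$ follows in one step from those for $U_0$ and $U_1$ and from two instances of~\eqref{eq:merge}. This adds $O(|U|)$ lines and $O(|U|\log S)$ symbols, and the sizes of all the dyadic intervals sum to $O(S\log S)$.

For the whole interval $P(U)$ is empty, so we obtain $\cj{U}$. One more instance of~\eqref{eq:merge} and one more step give $D_{S-1}$.
\end{proof}

Thus the worst-case cost falls from $\Theta(S^2)$ in tree-like DNF resolution to $\Theta(S\log^2S)$ as soon as a line may combine a constant number of narrow DNFs, and arbitrary formulas bring no further saving.

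\begin{thebibliography}{ADNV17}

\bibitem[ACS87]{acs}
Alok Aggarwal, Ashok~K. Chandra, and Marc Snir.
\newblock Hierarchical memory with block transfer.
\newblock In {\em Proc. 28th FOCS}, pages 204--216, 1987.

\bibitem[ADNV17]{adnv}
Jo\"el Alwen, Susanna~F. de~Rezende, Jakob Nordstr\"om, and Marc Vinyals.
\newblock Cumulative space in black-white pebbling and resolution.
\newblock In {\em Proc. 8th ITCS}, article 38, 2017.

\bibitem[AV88]{av}
Alok Aggarwal and Jeffrey~S. Vitter.
\newblock The input/output complexity of sorting and related problems.
\newblock {\em Communications of the ACM}, 31(9):1116--1127, 1988.

\bibitem[BB93]{bb}
Maria~Luisa Bonet and Samuel~R. Buss.
\newblock The deduction rule and linear and near-linear proof simulations.
\newblock {\em Journal of Symbolic Logic}, 58(2):688--709, 1993.

\bibitem[Ben09]{bs}
Eli Ben-Sasson.
\newblock Size-space tradeoffs for resolution.
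\newblock {\em SIAM Journal on Computing}, 38(6):2511--2525, 2009.

\bibitem[Bus95]{buss}
Samuel~R. Buss.
\newblock Some remarks on lengths of propositional proofs.
\newblock {\em Archive for Mathematical Logic}, 34:377--394, 1995.

\bibitem[DEGR26]{degr}
Susanna~F. de~Rezende, David Engstr\"om, Yassine Ghannane, and Kilian Risse.
\newblock Superpolynomial length lower bounds for tree-like semantic proof systems with bounded line size.
\newblock arXiv:2604.28172, 2026.

\bibitem[EGM04]{egm}
Juan~Luis Esteban, Nicola Galesi, and Jochen Messner.
\newblock On the complexity of resolution with bounded conjunctions.
\newblock {\em Theoretical Computer Science}, 321(2--3):347--370, 2004.

\bibitem[GO96]{go}
Oded Goldreich and Rafail Ostrovsky.
\newblock Software protection and simulation on oblivious RAMs.
\newblock {\em Journal of the ACM}, 43(3):431--473, 1996.

\bibitem[Je\v{r}23]{jer}
Emil Je\v{r}\'abek.
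\newblock A simplified lower bound for implicational logic.
\newblock arXiv:2303.15090, 2023.

\bibitem[KP88]{kp}
Jan Kraj\'{\i}\v{c}ek and Pavel Pudl\'ak.
\newblock The number of proof lines and the size of proofs in first order logic.
\newblock {\em Archive for Mathematical Logic}, 27:69--84, 1988.

\bibitem[Kra94]{kra}
Jan Kraj\'{\i}\v{c}ek.
\newblock Lower bounds to the size of constant-depth propositional proofs.
\newblock {\em Journal of Symbolic Logic}, 59(1):73--86, 1994.

\bibitem[Lau13]{lau}
Massimo Lauria.
\newblock Short $\mathsf{Res}^*(\mathsf{polylog})$ refutations if and only if narrow $\mathsf{Res}$ refutations.
\newblock arXiv:1310.5714, 2013.

\bibitem[Sch83]{sch}
Georg Schnitger.
\newblock On depth-reduction and grates.
\newblock In {\em Proc. 24th FOCS}, pages 323--328, 1983.

\end{thebibliography}
\end{document}
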